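\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\JA}{J_{\mathrm A}}
\newcommand{\JP}{J_{\mathrm P}}
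\newcommand{\GA}{G_{\mathrm A}}
\newcommand{\GP}{G_{\mathrm P}}
\newcommand{\Vsb}{V^{\mathrm{SB}}}

\title{Responsiveness incentives and demand charges\\ when the consumer can pad the meter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A\"id, Possama\"i and Touzi showed that a producer who wants a reliable demand response should charge the quadratic variation of consumption. This charge disappears if the consumer can add load to his meter, since an arbitrarily small amount of padding removes the quadratic variation of the metered path. We study what should replace it, among all measurable contracts, for a consumer with one usage and unconstrained effort on his average consumption.

For risk--neutral parties with quadratic costs of effort, we solve the problem exactly, provided that the first--best reduces volatility by at most one half. The optimal contract is built on a ratcheted demand charge: the consumer pays whenever his load pushes up a capacity level. The price of capacity is the free boundary of an obstacle problem for Burgers' equation, and the cost of padding per unit of time in long events is given by the Airy function. No smooth tariff that works through energy prices is optimal. Beyond the threshold of one half, a pure ratchet loses at most an explicit multiple of the minimal loss.

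For exponential utilities and the responsiveness cost of A\"id, Possama\"i and Touzi, we treat peak periods in the limit where a unit of padding destroys a large surplus $\pi$. The minimal loss is $C\pi^{-2}+o(\pi^{-2})$ with an explicit constant $C$, and ratchet contracts attain it.
\end{abstract}

\section{Introduction}

This paper studies how to obtain a reliable demand response from a consumer who can inflate his meter reading. A\"id, Possama\"i and Touzi (2022) \cite{APT} model reliability as a hidden effort to reduce the volatility of consumption. Their optimal contract is a rebate on energy together with a charge on the quadratic variation of the load. They observe that the consumer gains nothing from a higher initial consumption, which answers a known weakness of rebates (see Astier and L\'eautier (2021) \cite{AL}). They also note that a household may not accept a bill based on quadratic variation, and suggest a simpler, suboptimal substitute.

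A consumer who can inflate his baseline before an event can also add load during it. He may run a resistor, or feed from this meter an appliance that is normally billed elsewhere. We call this \emph{padding}. It is not available in the model of \cite{APT}, and it defeats the charge on quadratic variation: by filling the small troughs of his load curve, the consumer produces a metered path of finite variation at an arbitrarily small cost. The question is then how much responsiveness the producer can still obtain, and with which contract.

\medskip

Our first result is an exact answer for risk--neutral parties with quadratic costs of effort, when the first--best reduces volatility by at most one half (Theorem~\ref{th:exact}). Here and throughout there is one usage, and the effort on average consumption is unconstrained. The optimal contract keeps track of a capacity level that lies above the metered load. When the load reaches this level and pushes it up, the consumer pays for the increase at a deterministic price. Apart from a fixed payment, he also pays a flat energy rate and a quadratic fee for capacity added in advance. The fee vanishes at the threshold of one half, where the contract is a pure ratchet. Beyond the threshold we do not identify the optimum, but a pure ratchet comes within an explicit factor of the minimal loss. This factor is at most $9/8$ if the first--best reduces volatility by at most two thirds.

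Charges on a customer's own peak load, known as demand charges, are almost as old as the electricity industry. They are often criticised because individual peaks need not coincide with system peaks, so that time--varying energy prices should do better (see Borenstein (2016) \cite{Bor} and LeBel and Weston (2020) \cite{LW}). In our model the producer has no capacity cost, and no peak enters anyone's preferences. Yet, in the range where we solve the problem, a demand charge is optimal and no smooth energy tariff is, however its prices depend on time and on the load curve (Corollary~\ref{cor:singular}).

Our second result uses the exponential utilities and the responsiveness cost of \cite{APT}, during a peak period. We compute the leading term of the loss due to padding when the surplus destroyed by a unit of padding is large, and we attain it with ratchet contracts (Theorem~\ref{th:cara}). This covers the case in which the producer dislikes volatility only because she is risk--averse.

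The two results have the same explanation. Consider the expected additional bill caused by a permanent unit increase of the load, net of what that load would be worth as padding. Padding forces this process to be a supermartingale, under the consumer's risk--adjusted probability. Responsiveness incentives require it to be volatile, while efficient consumption requires it to stay near a deterministic curve. The best compromise is to push it down only at an upper barrier. The barrier is reached when the load sets a new peak.

\medskip

Contracts on quadratic variation come from Cvitani\'c, Possama\"i and Touzi (2018) \cite{CPT}. They were revisited by Chiusolo and Hubert (2024) \cite{CH} and Chiusolo et al.\ (2026) \cite{CHPT}, and applied to a population of consumers by \'Elie et al.\ (2021) \cite{EHMP}. In these works the agent cannot falsify the contracted path. The idea that free disposal or falsification restricts contracts goes back at least to Lacker and Weinberg (1989) \cite{LaW} and Innes (1990) \cite{Inn}; see also Lauzier (2021) \cite{Lau}. Hellwig and Schmidt (2002) \cite{HS} use the destruction of output to justify the linear contracts of Holmstr\"om and Milgrom (1987) \cite{HM}. We follow the usual practice with persistent private information, which is to use the agent's marginal value as a state variable and to verify global incentives afterwards, as in Williams (2011) \cite{Wil}. Reflected state variables appear in DeMarzo and Sannikov (2006) \cite{DS}, where they govern the timing of payments. Finally, Brown and Sappington (2016) \cite{BS} and Carmona and Cui (2026) \cite{CC} analyse peak charges whose form is given. We know of no earlier derivation of a charge on peaks as an optimal incentive for volatility control.

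Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the results, Section~\ref{sec:practice} discusses their use, and Section~\ref{sec:conclusion} concludes. The main proofs are in the Appendix.

\section{The model}\label{sec:model}

A producer serves one consumer during a price event $[0,T]$. The consumer makes hidden efforts on the drift and on the volatility of his own consumption. He may also add any non--negative load to the meter, but he cannot make the meter read less than he consumes. The contract is written on the meter reading.

\subsection{The consumer}

Let $W$ be the canonical Brownian motion on the Wiener space, with its augmented filtration $(\Fc_t)$. A strategy is a triple $\nu=(\alpha,\beta,U)$ of progressively measurable processes. The effort $\alpha$ is real--valued, the volatility $\beta$ takes values in an interval $B$, and $\int_0^T(\alpha_t^2+\beta_t^2)\dd t<\infty$ a.s. The padding $U$ is continuous and non--negative, with $U_0=0$. Own consumption and metered load are
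\[
X_t=X_0-\int_0^t\alpha_s\dd s+\int_0^t\beta_s\dd W_s,\qquad M_t=X_t+U_t .
\]
A contract is a real Borel function $\xi$ of the continuous path $M$. The consumer's gain is
\[
\GA=\xi(M)+\int_0^T\Big(\kappa X_t+\kappa_0U_t-\frac{\alpha_t^2}{2\mu}-c(\beta_t)\Big)\dd t ,
\]
where $\mu>0$, $\kappa$ is the value of energy and $\kappa_0$ is the value of padding. Pure waste corresponds to $\kappa_0=0$. If the padding is moved from another account, $\kappa_0$ is the price saved on that account.

\subsection{The producer}

The producer has a marginal cost of energy $\theta>\kappa_0$ and a direct cost of volatility $h$. Her gain is
\[
\GP=-\xi(M)-\theta\int_0^TM_t\dd t-\frac h2\langle X\rangle_T .
\]
The direct cost is attached to $X$, because moving load between meters, or smoothing it over very short times, does not make demand easier to forecast. We set
\[
\delta:=\kappa-\theta,\qquad \pi:=\theta-\kappa_0>0 .
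\]
Peak periods are those with $\delta<0$, and $\pi$ is the surplus destroyed by a unit of padding. We consider two specifications, with parameters $\sigma,\lambda>0$.
\begin{itemize}
\item[(N)] \emph{Risk neutrality.} Here $h>0$, $B=\R$ and $c(\beta)=(\sigma-\beta)^2/(2\lambda)$. The criteria are $\JA=\E[\GA]$ and $\JP=\E[\GP]$. Strategies are required to satisfy $\E\big[\int_0^T(\alpha^2+\beta^2)\dd t+\sup_tU_t^2+|\xi(M)|\big]<\infty$. We put $r=p=0$.
\item[(E)] \emph{Exponential utilities.} Here $h\ge0$, $B=[\underline\sigma,\sigma]$ with $0<\underline\sigma<\sigma$, and $c(\beta)=\frac{\sigma^2}{2\lambda}(\sigma^2\beta^{-2}-1)$. The criteria are the certainty equivalents $\JA=-\frac1r\log\E[e^{-r\GA}]$ and $\JP=-\frac1p\log\E[e^{-p\GP}]$, with $r,p>0$.
\end{itemize}
Specification (E) is the one--usage model of \cite{APT}, with padding added and the bounds on $\alpha$ removed. In both cases the producer's value is
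\[
V:=\sup\big\{\JP(\xi,\nu):\ \nu\text{ maximises }\JA(\xi,\cdot),\ \JA(\xi,\nu)\ge L_0\big\},
\]
where $L_0\in\R$ is the consumer's reservation level. As in \cite{APT}, ties are broken in favour of the producer.

\subsection{The benchmark contract and the consumer's response}

Define $v(t):=\delta(T-t)$, $q(t,z):=h+rz^2+p(z-v(t))^2$ and
\[
\Lambda(t,z,\beta):=\frac\mu2(z-v(t))^2+c(\beta)+\frac12q(t,z)\beta^2,\qquad
\bar\Lambda(t,z):=\min_{\beta\in B}\Lambda(t,z,\beta).
\]
Let $(z_*(t),\beta_*(t))$ be the minimiser of $\Lambda(t,\cdot,\cdot)$, and put
\begin{equation}\label{eq:Vsb}
\Vsb:=\delta TX_0-L_0+\int_0^T\Big(\frac\mu2v^2-\Lambda(t,z_*,\beta_*)\Big)\dd t,\qquad g:=h+p(z_*-v)^2 .
\end{equation}
Under (E) with $\delta<0$, this is the second--best value found in \cite[Section 3.2]{APT}. Under (N), it is the first--best value, and $\beta_*=\sigma/(1+\lambda h)$. When padding is impossible, $\Vsb$ is attained by a deterministic energy price and the charge $\frac12\int_0^Tg\,\dd\langle M\rangle$. We fix any non--negative pathwise version of this charge that vanishes on paths of finite variation. Below, $|\cdot|_\infty$ is the uniform norm.

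\begin{Proposition}[Padding removes the volatility charge]\label{prop:void}
Let $\xi^0$ be Lipschitz for $|\cdot|_\infty$ and let $\xi=\xi^0-\frac12\int_0^Tg\,\dd\langle M\rangle$. Under {\rm(N)} or {\rm(E)}, $\sup_\nu\JA(\xi,\nu)=\sup_\nu\JA(\xi^0,\nu)$.
\end{Proposition}

\begin{proof}
We have $\xi\le\xi^0$. Conversely, given a strategy and $\eps>0$, let $U'$ be the two--sided Skorokhod reflection of $X_0-M$ in $[0,\eps]$, see \cite{KLRS}. It is continuous and adapted, and $M+U'$ has finite variation. Adding $U'$ to the padding cancels the volatility charge and changes the rest of $\GA$ by at most a constant times $\eps$.
\end{proof}

\section{Main results}\label{sec:results}

\subsection{Optimal contract under risk neutrality}

Assume (N), and set $P^*(t):=\pi(T-t)$ and
\[
k:=\max(1,\lambda h),\quad \eta:=\lambda(1+\lambda h),\quad \vs:=\frac{h\sigma}{1+\lambda h},\quad m:=\frac{k\mu}{\eta},\quad \omega:=\mu\Big(\frac{k}{\lambda h}-1\Big)\ge0 .
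\]
The condition $\lambda h\le1$ means that $\beta_*\ge\sigma/2$. The prices in the contract come from the obstacle problem
\begin{equation}\label{eq:obstacle}
\min\Big\{-\Phi_t-\frac{\vs^2}2\Phi_{yy}+m(\Phi-P^*)\Phi_y,\ \Phi-y\Big\}=0\ \text{ a.e.\ on }(0,T)\times\R,\qquad \Phi(T,y)=y^+ .
\end{equation}

\begin{Lemma}[Price of capacity]\label{lem:pde}
Problem \eqref{eq:obstacle} has a unique solution among continuous functions that are non--decreasing and $1$--Lipschitz in $y$ and belong to $W^{1,2}_{\rho,\mathrm{loc}}((0,T)\times\R)$ for all $\rho<\infty$. It is non--negative, and $\{\Phi=y\}=\{y\ge b(t)\}$ for a continuous non--increasing function $b\ge P^*$ with $b(T)=0$.
\end{Lemma}

\begin{proof} See Appendix~\ref{app:pde}. \end{proof}

For $d\ge0$, set $\Pi(t,d):=\Phi(t,y)$, where $y\le b(t)$ is the unique solution of
\begin{equation}\label{eq:gap}
hd=b(t)-y+\lambda h\big(\Phi(t,y)-y\big).
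\end{equation}
The right--hand side has slope at most $-1$ in $y$. Hence $\Pi$ is continuous, takes values in $[0,b(t)]$, and is non--increasing and $h$--Lipschitz in $d$. Define the baseline
\[
S^0(t):=X_0+\int_0^t(\mu v-\omega P^*)\dd s-\frac{b(0)-b(t)}h .
\]
To a metered path $M$ we associate the \emph{capacity} $S\ge M$ and the \emph{ratchet} $K$ by
\begin{equation}\label{eq:capacity}
S_t=S^0(t)+\omega\int_0^t\Pi_s\dd s+K_t,\qquad
K_t=\max_{u\le t}\Big(M_u-S^0(u)-\omega\int_0^u\Pi_s\dd s\Big),
\end{equation}
where $\Pi_t:=\Pi(t,S_t-M_t)$. By Picard iteration and Gronwall's lemma, this system has a unique solution, which is a non--anticipative Lipschitz function of $M$. Our contract is
\begin{equation}\label{eq:contract}
\hat\xi(M):=\xi^{\mathrm f}-\kappa_0\int_0^TM_t\dd t-\int_0^Tb(t)\dd K_t-\frac\omega2\int_0^T\Pi_t^2\dd t .
\end{equation}
To describe the response, let $(Y,A)$ solve the reflected equation
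\begin{equation}\label{eq:Y}
\dd Y_t=-m\big(\Phi(t,Y_t)-P^*(t)\big)\dd t+\vs\,\dd W_t-\dd A_t,\qquad Y_0=b(0),\quad Y_t\le b(t),
\end{equation}
where $A$ is continuous, non--decreasing, starts from zero and increases only when $Y=b$. The drift is Lipschitz, so there is a unique strong solution. Put $\hat P_t:=\Phi(t,Y_t)$, $\hat Q_t:=\vs\Phi_y(t,Y_t)$ and
\[
\hat\nu:=\big(\mu(\hat P-P^*-v),\ \sigma-\lambda\hat Q,\ 0\big).
\]
The constant $\xi^{\mathrm f}$ is chosen so that $\JA(\hat\xi,\hat\nu)=L_0$.

\begin{Theorem}[Optimal demand charge]\label{th:exact}
Assume {\rm(N)}. Then:

\smallskip
\noindent{\rm(i)} the strategy $\hat\nu$ is an optimal response to $\hat\xi$, and all optimal responses have the same $(\alpha,\beta)$;

\smallskip
\noindent{\rm(ii)} if $\lambda h\le1$, the contract $\hat\xi$ is optimal among all contracts, every pair $(\xi,\nu)$ attaining $V$ has $\nu=\hat\nu$, and
\[
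V=\JP(\hat\xi,\hat\nu)=\Vsb-\frac\mu2\int_0^T\big(b(t)-\pi(T-t)\big)^2\dd t<\Vsb ;
\]
{\rm(iii)} if $\lambda h>1$, then $\omega=0$ and
\[
0<\Vsb-V\le\Vsb-\JP(\hat\xi,\hat\nu)\le\frac{(1+\lambda h)^2}{4\lambda h}\,\big(\Vsb-V\big).
\]
\end{Theorem}

\begin{proof} See Appendix~\ref{app:exact}. \end{proof}

The energy rate in \eqref{eq:contract} is $\kappa_0$, the lowest flat rate at which padding brings no profit. The rest of the marginal cost of energy is passed on through capacity. Capacity is added in advance at the speed $\omega\Pi_t$, which rises as the load approaches it, and this is billed quadratically. Any overrun is added at once, at the price $b(t)$. When $\lambda h\ge1$ only overruns remain, and the capacity part of the bill is
\[
\int_0^T\max_{u\le t}\big(M_u-S^0(u)\big)\,|\dd b(t)| .
\]
The consumer's volatility stays in $[\beta_*,\sigma]$. It is at its first--best level whenever the load is at capacity.

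Every optimal contract must have a singular component of this kind. Say that $\xi$ is a \emph{smooth energy tariff} if $|\xi(M)-\xi(M')|\le C(1+|M|_\infty+|M'|_\infty)|M-M'|_\infty$ and if, at every path $M$, it has a G\^ateaux derivative of the form $\Delta\mapsto-\int_0^T\varpi_t(M)\Delta_t\dd t$, with $\varpi$ jointly measurable. The marginal price $\varpi_t$ may depend on the whole load curve. Time--of--use rates are of this type, and so are quadratic penalties around a target or around a moving average.

\begin{Corollary}[Energy prices do not suffice]\label{cor:singular}
Under {\rm(N)} with $\lambda h\le1$, no smooth energy tariff attains $V$.
\end{Corollary}

\begin{proof}
Otherwise the response is $\hat\nu$, by Theorem~\ref{th:exact}(ii). The first--order condition for bounded perturbations of $\alpha$ gives $\hat P_t=\E[\int_t^T(\varpi_s-\kappa_0)\dd s\,|\,\Fc_t]$. The finite variation part of $\hat P$ is therefore absolutely continuous. By \eqref{eq:system} below this part is $-A$, where $\dd A$ is carried by a set of times of measure zero and $\E[A_T]=b(0)>0$. This is a contradiction.
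\end{proof}

\subsection{Long price events}

Let $\mathrm{Ai}$ be the Airy function, with zeros $0>a_1>a_2>\cdots$, and let $w:=-\mathrm{Ai}'/\mathrm{Ai}$ on $(a_1,\infty)$. The Airy equation and the Hadamard product give $w'(x)=w(x)^2-x=\sum_j(x-a_j)^{-2}$. Thus $w'$ decreases from $+\infty$ to $0$, and there is a unique $x_0>a_1$ with
\[
w'(x_0)=\Big(\frac{m\vs^2}{4\pi^2}\Big)^{1/3}.
\]
Here, as everywhere in the paper, $\pi=\theta-\kappa_0$.

\begin{Proposition}[Cost of padding in closed form]\label{prop:airy}
Assume {\rm(N)} and $\lambda h\le1$. As $T\to\infty$, with the other parameters fixed,
\[
\Vsb-V=\frac{\mu\pi^2}{2m^2}\,w''(x_0)^2\;T+O(1).
\]
\end{Proposition}

\begin{proof} See Appendix~\ref{app:airy}. \end{proof}

A deterministic energy price induces no responsiveness under (N), and loses at least $\eta\vs^2/2$ per unit of time, whatever $\pi$. By the expansion $w(x)\sim\sqrt x$ and its derivatives, the rate in Proposition~\ref{prop:airy} is equivalent to $\mu h^4\beta_*^4/(8\pi^2)$ as $\pi\to\infty$. For large $\pi$, the demand charge thus recovers almost all the gain from responsiveness.

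\subsection{Risk--averse producer and consumer}

Assume (E). Let $\Tc:=\{t:\beta_*(t)<\sigma\}$ be the set of times at which the benchmark contract induces a responsiveness effort, and let $C_*(t):=\bar\Lambda_{zz}(t,z_*(t))\ge\mu$. A \emph{ratchet contract} is a contract of the form
\begin{equation}\label{eq:ratchet}
\xi^{\mathrm f}-\kappa_0\int_0^TM_t\dd t-\int_0^Tb(t)\dd K_t-\int_0^T\psi(t,S_t-M_t)\dd t-\psi_T(S_T-M_T),
\end{equation}
with $K_t=\max_{u\le t}(M_u-S^0(u))$ and $S=S^0+K$. The functions $b$, $S^0$, $\psi$ and $\psi_T$ are deterministic, and the last two are non--increasing in the gap $S-M$.

\begin{Theorem}[Cost of padding under risk aversion]\label{th:cara}
Assume {\rm(E)}, $\delta<0$, and $\beta_*>\underline\sigma$ on $[0,T]$. Let $\pi\to\infty$, with $\delta,h,r,p,\mu,\lambda,\sigma,\underline\sigma$ and $T$ fixed. Then
\[
\pi^2\big(\Vsb-V\big)\longrightarrow\frac18\int_{\Tc}C_*(t)\,g(t)^4\beta_*(t)^4\,\dd t .
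\]
Moreover, there are ratchet contracts $\xi^\pi$, with optimal responses $\nu^\pi$ that involve no padding, such that $\JA(\xi^\pi,\nu^\pi)=L_0$ and $V-\JP(\xi^\pi,\nu^\pi)=o(\pi^{-2})$.
\end{Theorem}

\begin{proof} See Appendices~\ref{app:lower} and~\ref{app:upper}. \end{proof}

The limit is positive whenever $\Tc$ is non--empty, even if $h=0$. The construction converts the prices of \cite{APT} into a ratchet. The price of capacity is close to $(\kappa-\kappa_0)(T-t)-z_*(t)$, which is their energy price, net of $\kappa_0$, summed over the rest of the event. Their price of volatility $g$ sets the speed, close to $\pi/g(t)$, at which the capacity decays between peaks. The producer obtains more responsiveness by making the ratchet forget past peaks more slowly.

\section{Practical issues}\label{sec:practice}

The contract \eqref{eq:contract} requires the meter to update a single capacity level, and the functions $b$ and $\Pi$ are computed once from \eqref{eq:obstacle}. Since $\int_0^Tb\,\dd K=-\int_0^TK\,\dd b$, the bill is Lipschitz for the uniform norm. A uniformly small metering error therefore has a small effect on it, which is not true of quadratic variation.

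The condition $\lambda h\le1$ allows substantial responsiveness. In the calibration of \cite[Section 4.2]{APT}, the first--best lowers the standard deviation from about $85$ to about $46.5$ Watt. Under (N), this ratio corresponds to $\lambda h\approx0.83$. The figure is only indicative, since that calibration uses risk aversion and a different cost function.

\section{Conclusion}\label{sec:conclusion}

A consumer who can pad his meter escapes a charge on quadratic variation, but he can still be made responsive by a charge on his peaks. We proved that such a charge is exactly optimal under (N) with $\lambda h\le1$. It is optimal up to an explicit factor under (N) with $\lambda h>1$, and asymptotically optimal under the assumptions of Theorem~\ref{th:cara}. The exact optimum in the last two cases remains open, as do the cases of several usages and of binding constraints on $\alpha$.

\appendix
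\section{Technical proofs}

Integrals without limits are over $[0,T]$. The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:pde}: price of capacity}\label{app:pde}

We use the interior $W^{1,2}_\rho$ estimates and the maximum principle for strong solutions of linear parabolic equations, see \cite[Chapter VII]{Lie}. On the whole line, the latter applies to functions and drifts of linear growth, by means of the barrier $e^{C\tau}(1+y^2)$. Write $\tau=T-t$, $\varphi(\tau,y)=\Phi(T-\tau,y)$ and
\[
\Nc\varphi:=\varphi_\tau-\frac{\vs^2}2\varphi_{yy}+m(\varphi-\pi\tau)\varphi_y .
\]

\emph{Comparison.} Let $\varphi$ be a solution. Let $\bar\varphi$ be in the same class, with $\bar\varphi\ge y$, $\Nc\bar\varphi\ge0$, and $\bar\varphi\ge\varphi$ at the initial time. Where $u:=\varphi-\bar\varphi$ is positive we have $\Nc\varphi=0$, so
\[
u_\tau-\frac{\vs^2}2u_{yy}+m(\bar\varphi-\pi\tau)u_y\le-mu\varphi_y\le0 .
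\]
Hence $\varphi\le\bar\varphi$. In particular, the solution is unique.

\emph{Existence.} Put $\bar y(\tau):=1+\vs^2/m+(\pi+\vs^2)\tau$. Let $\vartheta$ and $[\,\cdot\,]$ be the projections on $[-\pi T,\bar y(T)]$ and $[0,1]$. Consider
\[
\varphi^n_\tau-\frac{\vs^2}2\varphi^n_{yy}+m\,\vartheta(\varphi^n-\pi\tau)[\varphi^n_y]=n(y-\varphi^n)^+,\qquad\varphi^n(0,y)=y^+ .
\]
The nonlinearity is globally Lipschitz. A fixed point in Duhamel's formula gives a solution, classical for $\tau>0$, with $\varphi^n-y^+$ and $\varphi^n_y$ bounded, and the comparison principle holds for this equation.

For $a>0$, both $\varphi^n(\tau,y+a)$ and $\varphi^n(\tau,y-a)+a$ are supersolutions, so $0\le\varphi^n_y\le1$. The functions $0$ and $y-m\bar y(T)/n$ are subsolutions, so $\varphi^n\ge0$ and the penalty term is bounded uniformly in $n$. Next, let $j(x):=\int_0^x[u]\dd u$ and $\bar\varphi:=y+j(\bar y(\tau)-y)$. Then $\bar\varphi\ge y^+$ and $\bar\varphi-\pi\tau\ge\vs^2/m$. The left--hand side of the equation, evaluated at $\bar\varphi$, is at least $\vs^2j'-\vs^2/2+\vs^2(1-j')>0$. Hence $\varphi^n\le\bar\varphi$.

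The heat operator applied to $\varphi^n$ is uniformly bounded. This gives uniform local $W^{1,2}_\rho$ bounds and $|\varphi^n-y^+|\le C\sqrt\tau$. A subsequence converges locally uniformly, together with its $y$--derivative for $\tau>0$, to a solution $\varphi$ of the obstacle problem with truncated drift. For $y\le\bar y(T)$ we have $0\le\varphi\le\bar y(T)$, so the truncation is inactive. For $y>\bar y(T)$ we have $\varphi=y$ and $\Nc\varphi>0$. Thus $\varphi$ solves \eqref{eq:obstacle}.

\emph{The boundary.} The function $u:=\varphi-y$ is non--negative and non--increasing in $y$. The contact set at time $\tau$ is therefore a half--line $[\tilde b(\tau),\infty)$, with $0\le\tilde b\le\bar y$ and $\tilde b(0)=0$. For $\eps>0$, the function $\varphi(\tau+\eps,y)$ is a supersolution. So $\varphi$ and $\tilde b$ are non--decreasing in $\tau$.

Fix $y_0>0$. On the rectangle $\{\tau\le\tau_0,\ |y-y_0|\le y_0/2\}$, with $\tau_0$ small, we have $y_0/4\le\varphi-\pi\tau\le2y_0$. Where $u>0$ in this rectangle,
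\[
u_\tau-\frac{\vs^2}2u_{yy}+m(\varphi-\pi\tau)u_y=-m(\varphi-\pi\tau)\le-\frac{my_0}4 .
\]
The same linear operator, applied to $a(y-y_0)^2$, exceeds $-my_0/4$ if $a>0$ is small. Since $u\le C\sqrt\tau$ on the rectangle, we can decrease $\tau_0$ so that $u\le a(y-y_0)^2$ on its parabolic boundary. The inequality then holds inside, and $u(\tau_0,y_0)=0$. This proves that $\tilde b(0+)=0$.

Now let $a=\max(\tilde b(\eps),\pi\eps)$. The function $\varphi(\tau-\eps,y-a)+a$ is a supersolution for $\tau\ge\eps$, and at $\tau=\eps$ it equals $\max(y,a)\ge\varphi(\eps,y)$. Comparison gives $\tilde b(\tau)\le\tilde b(\tau-\eps)+a$, so $\tilde b$ is continuous. In the interior of the contact set, $\Nc\varphi\ge0$ reads $y\ge\pi\tau$. Hence $b(t):=\tilde b(T-t)$ has all the stated properties. \qed

\subsection{Proof of Theorem \ref{th:exact}: optimal demand charge}\label{app:exact}

\emph{Step 1. The candidate.} Put $R:=\hat P-Y\ge0$. We claim that
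\begin{equation}\label{eq:system}
\begin{gathered}
\dd\hat P=\hat Q\,\dd W-\dd A,\qquad \dd R=m(\hat P-P^*)\dd t+(\hat Q-\vs)\dd W,\\
0\le\hat P\le b,\qquad \hat P_T=R_0=0,\qquad R\,\dd A=(b-\hat P)\,\dd A=0 .
\end{gathered}
\end{equation}
Only the first equation needs an argument. The process $b-Y$ is a continuous semimartingale with bracket $\vs^2t$, so it spends zero time at $0$ by the occupation formula. For $0<t<T$, the derivative $\Phi_y$ is continuous and equals $1$ on the graph of $b$. Moreover,
\begin{equation}\label{eq:heat}
\Phi_t+\frac{\vs^2}2\Phi_{yy}=m(\Phi-P^*)\Phi_y\one_{\{y<b(t)\}}\quad\text{a.e.},
\end{equation}
and the right--hand side is bounded, and continuous off that graph. Apply It\^o's formula to mollifications of $\Phi$ on compact subintervals of $(0,T)$. Dominated convergence gives the claim.

Describe the efforts of an arbitrary strategy by $P:=\alpha/\mu+v+P^*$ and $Q:=(\sigma-\beta)/\lambda$. For $\hat\nu$, these processes are $\hat P$ and $\hat Q$.

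\medskip
\emph{Step 2. The consumer's response.} Let $\hat X$ be the consumption under $\hat\nu$, and set $\hat K:=A/h$, $\hat S:=S^0+\omega\int_0^\cdot\hat P\dd s+\hat K$ and $\hat D:=\hat S-\hat X$. Then
\[
h\,\dd\hat D=\dd b+h(\mu+\omega)(\hat P-P^*)\dd t+\dd A-(h\sigma-\lambda h\hat Q)\dd W .
\]
Since $h(\mu+\omega)=(1+\lambda h)m$ and $h\sigma=(1+\lambda h)\vs$, we get $h\hat D=b-Y+\lambda hR$. Therefore $\hat D\ge0$, $\hat D\,\dd A=0$, and $\Pi(t,\hat D_t)=\hat P_t$ by \eqref{eq:gap}. By Skorokhod's lemma, $(\hat S,\hat K)$ is the solution of \eqref{eq:capacity} for $M=\hat X$.

Take any strategy $\nu$, with $(S,K,\Pi)$ given by \eqref{eq:capacity}. Then $D:=S-X\ge S-M\ge0$. The energy charge cancels the value of padding, and $(\kappa-\kappa_0)(T-t)=v+P^*$. Hence
\[
\JA(\hat\xi,\nu)=\text{constant}-\E\Big[\int b\,\dd K+\frac12\int\big(\omega\Pi^2+\mu P^2+\lambda Q^2\big)\dd t\Big].
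\]
We also have
\[
\dd(D-\hat D)=\big(\omega(\Pi-\hat P)+\mu(P-\hat P)\big)\dd t+\dd(K-\hat K)+\lambda(Q-\hat Q)\dd W .
\]
The product $\hat P(D-\hat D)$ vanishes at $0$ and at $T$. The processes $\hat P,\hat Q$ are bounded and $\sup|D-\hat D|$ is square integrable, so integration by parts gives
\[
\E\int\Big(\omega\hat P(\Pi-\hat P)+\mu\hat P(P-\hat P)+\lambda\hat Q(Q-\hat Q)\Big)\dd t+\E\int\hat P\,\dd(K-\hat K)=\E\int D\,\dd A .
\]
Expanding the squares, we obtain
\begin{align*}
\JA(\hat\xi,\hat\nu)-\JA(\hat\xi,\nu)={}&\E\int(b-\hat P)\dd K+\E\int D\,\dd A\\
&+\frac12\E\int\Big(\omega(\Pi-\hat P)^2+\mu(P-\hat P)^2+\lambda(Q-\hat Q)^2\Big)\dd t .
\end{align*}
Every term is non--negative. This proves (i).

\medskip
\emph{Step 3. A constraint satisfied by every contract.} Write $x=(x_1,x_2):=(P-P^*,Q-\vs)$, and $\hat x$ for its value under $\hat\nu$. Use the inner product $(x\,|\,x'):=\E\int(\mu x_1x_1'+\eta x_2x_2')\dd t$, with norm $\|\cdot\|$. Completing the squares in $\E[\GA+\GP]$ gives, for every contract and strategy,
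\begin{equation}\label{eq:surplus}
\JP+\JA-L_0=\Vsb-\frac12\|x\|^2-\pi\,\E\int U\dd t .
\end{equation}
In particular $\Vsb-\JP(\hat\xi,\hat\nu)=\frac12\|\hat x\|^2$. This is positive, since $\hat P=P^*$ and $\hat Q=\vs$ are incompatible with \eqref{eq:system}.

Let $\nu$ be an optimal response to any contract $\xi$. For $\eps>0$, the strategy
\[
(\alpha+\eps m\hat x_1,\ \beta-\eps\hat x_2,\ U+\eps R)
\]
replaces $X$ by $X-\eps R$ and leaves $M$ unchanged. It is therefore admissible and receives the same payment. It cannot raise $\JA$, and differentiating at $\eps=0$ gives
\begin{equation}\label{eq:foc}
\E\int\big(mP\hat x_1+Q\hat x_2\big)\dd t\ge0 .
\end{equation}
For $(\hat P,\hat Q)$, the left--hand side equals $\E[\hat P_TR_T+\int R\,\dd A]=0$. Subtract, and multiply by $\eta$. With $\tilde x:=(k\hat x_1,\hat x_2)$, the result is
\begin{equation}\label{eq:vi}
(x-\hat x\,|\,\tilde x)\ge0 .
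\end{equation}

If $\lambda h\le1$, then $\tilde x=\hat x$ and $\|x\|^2\ge\|\hat x\|^2+\|x-\hat x\|^2$. By \eqref{eq:surplus}, the pair $(\hat\xi,\hat\nu)$ is optimal, and any optimal pair has $x=\hat x$ and $U=0$.

If $\lambda h>1$, let $n_1:=\mu\E\int\hat x_1^2\dd t$ and $n_2:=\eta\E\int\hat x_2^2\dd t$. By \eqref{eq:vi} and the Cauchy--Schwarz inequality,
\[
\|x\|^2\ge\frac{(kn_1+n_2)^2}{k^2n_1+n_2}\ge\frac{4k}{(1+k)^2}\,\|\hat x\|^2 .
\]
The second step is Kantorovich's inequality. It follows from the inequality of arithmetic and geometric means, because $k(n_1+n_2)+(k^2n_1+n_2)=(1+k)(kn_1+n_2)$. This proves (iii).

\medskip
\emph{Step 4. The value.} Let $I(t,y):=\int_y^\infty(\Phi(t,u)-u)\dd u$. Integrating \eqref{eq:heat} gives
\[
I_t+\frac{\vs^2}2I_{yy}=\frac m2\big((b-P^*)^2-(\Phi-P^*)^2\big)\one_{\{y\le b(t)\}} ,
\]
so $I$ is $C^{1,2}$ for $0<t<T$. We have $I_y(t,Y_t)=-R_t$. By \eqref{eq:Y} and \eqref{eq:system}, the process $I(t,Y_t)-\frac12R_t^2$ is a martingale plus the integral of
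\[
\frac12\big(m(b-P^*)^2-m\hat x_1^2-\hat x_2^2\big).
\]
It vanishes at $0$. It also vanishes at $T$, since $I(T,y)=\frac12(y^-)^2$ and $R_T=Y_T^-$. When $k=1$, taking expectations and multiplying by $2\eta$ gives $\|\hat x\|^2=\mu\int(b-P^*)^2\dd t$. This completes (ii). \qed

\subsection{Proof of Proposition \ref{prop:airy}: long price events}\label{app:airy}

Put $\epsilon:=w'(x_0)$ and $\bar b:=-\frac\pi mw''(x_0)$. For $y\le\bar b$, define
\[
\phi(y):=\frac\pi m\Big(1-2\epsilon\,w\big(x_0+2\pi\epsilon\,\vs^{-2}(\bar b-y)\big)\Big).
\]
From $w''=2ww'-1$ and $4\pi^2\epsilon^3=m\vs^2$, we find
\[
\frac{\vs^2}2\phi''+(\pi-m\phi)\phi'=\pi,\qquad\phi(\bar b)=\bar b,\qquad\phi'(\bar b)=1,\qquad0<\phi'\le1 .
\]
Let $\dd Y^\circ=(\pi-m\phi(Y^\circ))\dd t+\vs\dd W-\dd A^\circ$, started from $\bar b$ and reflected so as to stay below $\bar b$. The drift tends to $+\infty$ as $y\to-\infty$. It\^o's formula for $e^u-u$, with $u=\bar b-Y^\circ$, then bounds $\E[e^{-Y^\circ_t}]$ uniformly in $t$. As the drift is Lipschitz, every moment of $\sup_{[t,t+1]}|Y^\circ|$ is bounded uniformly in $t$.

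Set $P^\circ:=P^*+\phi(Y^\circ)$, $Q^\circ:=\vs\phi'(Y^\circ)$, $R^\circ:=\phi(Y^\circ)-Y^\circ\ge0$ and $x^\circ:=(P^\circ-P^*,Q^\circ-\vs)$. These processes satisfy the two equations in the first line of \eqref{eq:system}, with $R^\circ_0=0$ and $R^\circ\dd A^\circ=0$. For $I(y):=\int_y^{\bar b}(\phi(u)-u)\dd u$, integration of the equation for $\phi$ gives $\frac{\vs^2}2I''+\pi I'=\frac m2(\bar b^2-\phi^2)$. The computation of Step 4 above now yields
\[
\|x^\circ\|^2=\mu\bar b^2T+O(1).
\]
It remains to show that $\|\hat x\|^2=\|x^\circ\|^2+O(1)$.

Integration by parts in $(\hat P-P^\circ)R^\circ$ gives
\[
(\hat x-x^\circ\,|\,x^\circ)=\eta\,\E\Big[\int R^\circ\dd A-P^\circ_TR^\circ_T\Big]\ge-C .
\]
Hence $\|\hat x\|^2\ge\|x^\circ\|^2-C$.

Conversely, note that $P^\circ_0>0$, and let $\tau$ be the first zero of $P^\circ$, or $T$ if there is none. The pair $(P^\circ_{\cdot\wedge\tau},Q^\circ\one_{[0,\tau]})$ satisfies \eqref{eq:foc}, whose left--hand side is then $\E[P^\circ_\tau R_T+\int_0^\tau R\,\dd A^\circ]$. It thus satisfies \eqref{eq:vi}, and
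\[
\|\hat x\|^2\le\|x^\circ\|^2+C\,\E\big[(T-\tau)+(T-\tau)^3\big].
\]
If $j\le T-\tau<j+1$, then $|\phi(Y^\circ)|$ reaches $\pi j$ on $[(T-j-1)^+,T-j]$. For $j\ge1$, this has probability at most $Cj^{-5}$. The last expectation is therefore bounded uniformly in $T$. \qed

\subsection{Proof of Theorem \ref{th:cara}: the bound for all contracts}\label{app:lower}

For $u\ge0$, let $f_0(u):=\min_{\beta\in B}\{c(\beta)+u\beta^2/2\}$. The minimiser
\[
\hat\beta(u)=\max\big\{\underline\sigma,\ \sigma\max(1,\lambda u)^{-1/4}\big\}
\]
is Lipschitz, and $f_0'=\hat\beta^2/2$. The map $x\mapsto f_0(x^2)$ is convex and non--decreasing on $\R_+$, and $\sqrt q$ is convex in $z$. So $\bar\Lambda=\frac\mu2(z-v)^2+f_0(q)$ is strongly convex in $z$, with a locally Lipschitz gradient. It follows that $z_*$, $\beta_*$ and $g$ are Lipschitz and that $z_*(T)=0$. For $t<T$ we have $\bar\Lambda_z(t,v)\neq0$, so $g(t)>0$.

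If $\lambda q(t,z_*)=1$, then $\beta_*=\sigma$, and the first--order condition makes $z_*$ a fixed multiple of $v$. This can happen for at most one $t$. At all other times $\bar\Lambda$ is smooth near $(t,z_*(t))$, and $C_*$ is bounded. Finally, put
\[
\ell(t,z,\beta):=\Lambda(t,z,\beta)-\Lambda(t,z_*,\beta_*)\ge\frac\mu2(z-z_*)^2 .
\]
This function is continuous and vanishes only at $(z_*,\beta_*)$.

Fix a contract and an optimal response with $\JA\ge L_0$ and $\JP>-\infty$. Define
\[
Z:=-\frac\alpha\mu,\qquad\Yc_t:=-\frac1r\log\E\big[e^{-r\GA}\big|\Fc_t\big],\qquad\tau_n:=\inf\Big\{t:\int_0^tZ^2\dd s\ge n\Big\}\wedge T,
\]
and let $\Q$ have density $e^{-r(\GA-\JA)}$. We write $\Ec$ for the stochastic exponential.

\begin{Lemma}\label{lem:structure}
{\rm(i)} We have $\dd\Yc=Z\beta\,\dd W+\frac r2Z^2\beta^2\dd t$, and $W^\Q:=W+r\int_0^\cdot Z\beta\,\dd s$ is a $\Q$--Brownian motion.

\noindent{\rm(ii)} Fix $n$. The process $P_t:=((\pi+\delta)(T-t)-Z_t)\one_{\{t<\tau_n\}}$ coincides $\dd t\otimes\dd\P$--a.e.\ with a non--negative c\`adl\`ag $\Q$--supermartingale on $(0,T]$. In its decomposition $\dd P=Q\,\dd W^\Q-\dd A$, with $A$ non--decreasing,
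\[
Q=\bar Q:=-c'(\beta)-rZ^2\beta\quad\text{a.e.\ on }\{t<\tau_n,\ \underline\sigma<\beta<\sigma\}.
\]
\end{Lemma}

\begin{proof}
(i) By martingale representation, $e^{-r\Yc}=e^{-r\JA}\Ec(-r\int_0^\cdot\zeta\,\dd W)$ for some $\zeta$. We must show that $\zeta=Z\beta$. Let $\tau$ be a stopping time up to which $W$ and $\int_0^\cdot(\alpha^2+\zeta^2)\dd u$ are bounded. Let $\phi:=\one_O\one_{(s,t]}\one_{[0,\tau]}$, with $O\in\Fc_s$.

For $\eps\in\R$, the equation $W'=W+\eps\int_0^\cdot\phi(W')\dd u$ has an adapted solution: on $O$, add the drift from time $s$ until $t$, or until $\tau$ occurs for the shifted path. The law of $W'$ has density $\Ec(\eps\int\phi\,\dd W)$. The strategy $(\alpha-\eps\phi\beta,\beta,U)$, evaluated at $W'$, produces the paths $X(W')$ and $M(W')$. It multiplies $\E[e^{-r\GA}]$ by
\[
\E^\Q\Big[\Ec\Big(\eps\int\phi\,\dd W\Big)\exp\Big(r\int\phi\Big(\eps Z\beta+\frac{\eps^2\beta^2}{2\mu}\Big)\dd u\Big)\Big].
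\]
This is minimal at $\eps=0$, and all exponents are bounded. Differentiating gives $\E^\Q\int\phi(Z\beta-\zeta)\dd u=0$. As $s,t,O$ and $\tau$ are arbitrary, $\zeta=Z\beta$.

(ii) Let $a$ and $e$ be bounded progressively measurable processes that vanish after $\tau_n$. Suppose that $e=0$ when $\beta$ is within some fixed distance of the ends of $B$, and that $R:=\int_0^\cdot a\,\dd t+\int_0^\cdot e\,\dd W^\Q$ is bounded and non--negative. For small $\eps>0$, the strategy
\[
\big(\alpha+\eps(a+rZ\beta e),\ \beta-\eps e,\ U+\eps R\big)
\]
leaves $M$ unchanged. It lowers $\GA$ by $\eps\int((\pi+\delta)R-Za+\bar Qe)\dd t+O(\eps^2)$, where the integral is bounded and the remainder is uniform. Optimality gives
\begin{equation}\label{eq:focE}
\E^\Q\int(Pa+\bar Qe)\dd t\ge0 .
\end{equation}

Extend $P$ by zero after $T$. Take $e=0$ and $a=\one_O(\one_{[s,s+\eps]}-\one_{[t,t+\eps]})\one_{[0,\tau_n]}$, with $s<t$ and $O\in\Fc_s$. Then \eqref{eq:focE} shows that $P^\eps_t:=\E^\Q[\eps^{-1}\int_t^{t+\eps}P\dd u\,|\,\Fc_t]$ is a supermartingale. It vanishes at $T$ and has a continuous mean, so it is non--negative and has a c\`adl\`ag version. Moreover,
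\[
P^{2\eps}_t=\frac12\big(P^\eps_t+\E^\Q[P^\eps_{t+\eps}|\Fc_t]\big)\le P^\eps_t ,
\]
and $P^\eps\to P$ in $L^2(\dd t\otimes\dd\Q)$. An increasing limit of non--negative c\`adl\`ag supermartingales is a c\`adl\`ag supermartingale \cite[VI.18]{DM}. The limit along $\eps=2^{-j}$ is the required version; it is integrable for $t>0$ because $t\,\E^\Q[P_t]\le\E^\Q\int P\dd u$. The decomposition follows from the Doob--Meyer theorem and martingale representation under $\Q$.

To identify $Q$, fix $t_0>0$ and a stopping time $\tau\le\tau_n$ such that $\int_{t_0}^{\tau\vee t_0}Q^2\dd t$ is bounded. Let $e$ be bounded, and zero outside $(t_0,\tau]$ and when $\beta$ is near the ends of $B$. Let $\dd N=-jN\dd t+e\,\dd W^\Q$ with $N_0=0$. Then $\sup|N|\to0$ in probability as $j\to\infty$. Let $\tau'$ be the minimum of $\tau$ and the first time at which $|N|=\eps$. Apply \eqref{eq:focE} to the process $R_t=\eps\min(t/t_0,1)+N_t$, stopped at $\tau'$. Integration by parts gives
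\[
\Big|\E^\Q\int_0^{\tau'}(-jNP+Qe)\dd t\Big|=\Big|\E^\Q\Big[P_{\tau'}N_{\tau'}+\int_0^{\tau'}N\dd A\Big]\Big|\le\eps\,\E^\Q[P_{t_0}] .
\]
Hence $\E^\Q\int_0^{\tau'}(\bar Q-Q)e\,\dd t\ge-C\eps$, with $C$ independent of $j$ and $\eps$. Let $j\to\infty$, then $\eps\to0$. Since $e$ can be replaced by $-e$, we get $\E^\Q\int(\bar Q-Q)e\,\dd t=0$, which proves the claim.
\end{proof}

\emph{The producer's loss.} Write $\ell_t:=\ell(t,Z_t,\beta_t)$ and
\[
\Sc_t:=\delta TX_0+\int_0^tv\beta\,\dd W+\int_0^t\Big(\mu vZ-\frac\mu2Z^2-c(\beta)-\frac h2\beta^2\Big)\dd s .
\]
Then $\GP=\Sc_T-\Yc_T-\pi\int U\dd t$. With $\Ec_t:=\Ec(p\int_0^\cdot(Z-v)\beta\,\dd W)_t$, Lemma~\ref{lem:structure}(i) gives
\begin{equation}\label{eq:SY}
\Sc_t-\Yc_t=\delta TX_0-\JA+\int_0^t\Big(\frac\mu2v^2-\Lambda(s,Z,\beta)\Big)\dd s-\frac1p\log\Ec_t .
\end{equation}
We localise, because $\Ec$ need not be a martingale. Let $1/\varrho=1/r+1/p$. By the conditional H\"older inequality, the martingale property of $e^{-r\Yc}$, and Jensen's inequality,
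\[
\E\big[e^{-p(\Sc_T-\Yc_T-\Sc_{\tau_n}+\Yc_{\tau_n})}\big|\Fc_{\tau_n}\big]\ge\E\big[e^{-\varrho(\Sc_T-\Sc_{\tau_n})}\big|\Fc_{\tau_n}\big]^{p/\varrho}\ge e^{-C\one_{\{\tau_n<T\}}} .
\]
The last step uses that $\Sc$ has bounded volatility and a drift bounded above. Let $\P^n$ have density $\Ec_{\tau_n}$. From \eqref{eq:Vsb}, \eqref{eq:SY} and Jensen's inequality under $\P^n$,
\begin{equation}\label{eq:lossE}
\Vsb-\JP\ge\E^n\int_0^{\tau_n}\ell_t\dd t-C\,\P^n(\tau_n<T).
\end{equation}
On $\{\tau_n<T\}$ the integral is at least $\mu n/4-C$. Since $\JP>-\infty$, it follows that $\P^n(\tau_n<T)\to0$.

\medskip
\emph{A test function.} Put $\Delta_t:=P_t-(\pi+\delta)(T-t)+z_*(t)$. Then $\Delta\ge-\pi T-C$, and $\Delta=z_*-Z$ a.e.\ before $\tau_n$. Up to $\tau_n$, for a $\P^n$--Brownian motion $W^n$,
\[
\dd\Delta=(\pi+\delta+z_*'+Q\vartheta)\dd t+Q\,\dd W^n-\dd A,\qquad\vartheta:=\big(rZ+p(Z-v)\big)\beta ,
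\]
and $|\vartheta|\le C(1+|\Delta|)$. Choose smooth functions $\gamma,\Sigma\ge0$ of time. We require that $\gamma$ have compact support in $\Tc\cap(0,T)$, and that $\gamma<C_*$ and $\Sigma<g^2\beta_*^2$ on this support. For $\eps\in(0,1)$, let $f$ vanish on $\R_-$, with
\[
f'(x)=\frac{x^2(1+x/\pi)}{2(1+x/\eps)^2}\quad(x\ge0),
\]
and set
\[
\bar y:=\frac{\Sigma}{2\pi},\qquad\Psi(t,y):=\frac{\gamma(t)}\pi f\big(\bar y(t)-y\big).
\]
For large $\pi$, the variable $x:=(\bar y-\Delta)^+$ stays in $[0,2\pi T]$. On this interval
\begin{equation}\label{eq:f}
f'\le\frac{x^2}2,\qquad f''\ge x-\frac{3x^2}\eps,\qquad f'\le C\eps^2,\qquad(f')^2\le C\pi\eps^2f'' ,
\end{equation}
where the last bound follows from $f''\ge f'/(\pi+x)$. Let
\[
\Lc_t:=\Big(\Psi_t+(\pi+\delta+z_*'+Q\vartheta)\Psi_y+\frac12Q^2\Psi_{yy}\Big)(t,\Delta_t).
\]
We claim that, for a suitable $\eps$ and all large $\pi$,
\begin{equation}\label{eq:pointwise}
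\ell_t+\Lc_t\ge\frac12\gamma\bar y^2-C\pi^{-3}\quad\text{a.e.\ before }\tau_n ,
\end{equation}
with all constants independent of $n$ and of the contract. This is clear outside the support of $\gamma$.

On that support, $\beta_*$ is interior, so $-c'(\beta_*)-rz_*^2\beta_*=g\beta_*$. By Lemma~\ref{lem:structure}(ii), there is $\eps_0>0$, independent of $\eps$ and $\pi$, such that $|\Delta|+|\beta-\beta_*|\le\eps_0$ implies
\[
\Sigma\le Q^2\le C,\qquad\ell_t\ge\frac12(\gamma+\eps_0)\Delta^2 .
\]
In this case, the first two bounds in \eqref{eq:f} give $\Lc_t\ge-\frac12\gamma x^2+\gamma\bar yx-C_\eps x^2/\pi$. Since $\Delta^2-x^2+2\bar yx\ge\bar y^2$ and $x^2\le2\Delta^2+2\bar y^2$, we obtain \eqref{eq:pointwise} for large $\pi$.

In the other case, $\ell_t\ge c_0(1+\Delta^2)$, with $c_0>0$ independent of $\eps$ and $\pi$. Minimising $\Lc_t$ over $Q\in\R$ and using the last two bounds in \eqref{eq:f}, we find $\Lc_t\ge-C\eps^2(1+\Delta^2)$. Fix $\eps$ so that $C\eps^2\le c_0/2$. Then \eqref{eq:pointwise} holds again for large $\pi$.

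The function $\Psi$ is non--increasing in $y$, so $A$, including its jumps, can only increase $\Psi(t,\Delta_t)$. The latter process is bounded, and vanishes near $0$ and $T$. Also, $\int_0^{\tau_n}\Lc_t^-\dd t$ is bounded, by \eqref{eq:pointwise}. It\^o's formula, localisation and Fatou's lemma give
\[
\E^n\int_0^{\tau_n}\Lc_t\dd t\le\E^n\big[\Psi(\tau_n,\Delta_{\tau_n})\big]\le C_\pi\P^n(\tau_n<T).
\]
Combine this with \eqref{eq:lossE} and \eqref{eq:pointwise}, and let $n\to\infty$. We get
\[
\Vsb-\JP\ge\frac1{8\pi^2}\int\gamma\Sigma^2\dd t-C\pi^{-3},
\]
uniformly over contracts. Taking the supremum over $\gamma$ and $\Sigma$,
\begin{equation}\label{eq:liminf}
\liminf_{\pi\to\infty}\pi^2(\Vsb-V)\ge\frac18\int_\Tc C_*g^4\beta_*^4\,\dd t .
\end{equation}

\subsection{Proof of Theorem \ref{th:cara}: construction of the ratchet}\label{app:upper}

\emph{The contract.} Fix $\eps>0$. Let $\chi:[0,T]\to[0,1]$ be Lipschitz, equal to $1$ within distance $\eps$ of $\{t:\lambda q(t,z_*)\ge1\}$, and equal to $0$ beyond distance $2\eps$. Let $\phi:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
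\[
\bar d:=\frac12(g+\eps)\beta_*^2,\qquad\iota(t):=\big((2h+1)\pi^{-1/2}-\pi^{3/4}(T-t)\big)^+ .
\]
For each $t$, define $z(t,d)$, $d\ge0$, by the differential equation
\[
z_d=\chi(t)\,\phi(d\sqrt\pi)\,\big(h+p(z-v(t))^2\big),\qquad z(t,0)=z_*-\frac{\chi g\bar d}\pi-\iota .
\]
For large $\pi$ the solution exists for all $d$, and, uniformly in $(t,d)$,
\[
z-z_*=O(\pi^{-1/2}),\quad0\le z_d\le g+O(\pi^{-1/2}),\quad z_{dd}=O(\pi^{1/2}),\quad z_t=O(\pi^{3/4}).
\]
Time derivatives are understood almost everywhere. The choice of $\iota(T)$ ensures that $z(T,\cdot)\le0$. Let $F(t,d):=\int_0^d((\pi+\delta)(T-t)-z(t,u))\dd u$. In \eqref{eq:ratchet}, take
\begin{gather*}
\xi^{\mathrm f}:=L_0-(\pi+\delta)TX_0,\qquad b(t):=F_d(t,0),\qquad S^0(t):=X_0-\int_0^t\frac{\pi\,\dd s}{g+\eps},\\
\psi:=F_t-\frac{\pi F_d}{g+\eps}+\frac\mu2z^2-f_0(z_d+rz^2),\qquad\psi_T:=-F(T,\cdot).
\end{gather*}
Then $\psi_T$ is non--increasing. So is $\psi(t,\cdot)$ for large $\pi$, because
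\[
\psi_d=-\pi+\frac{\pi z_d}{g+\eps}+O(\pi^{3/4})\le-\frac{\pi\eps}{g+\eps}+O(\pi^{3/4}).
\]

\emph{The consumer's response.} For any strategy, let $D:=S-X\ge S-M\ge0$ and
\begin{align*}
\Yc_t:={}&\xi^{\mathrm f}+\int_0^t\Big((\pi+\delta)X-\frac{\alpha^2}{2\mu}-c(\beta)-\psi(s,S-M)\Big)\dd s-\int_0^tb\,\dd K\\
&+(\pi+\delta)(T-t)X_t+F(t,D_t).
\end{align*}
Then $\Yc_0=L_0$ and $\Yc_T\ge\GA$. With $z$ and $F$ evaluated at $(t,D_t)$, and $u:=z_d+rz^2$, It\^o's formula gives
\begin{align*}
\dd\Yc={}&z\beta\,\dd W+\frac r2z^2\beta^2\dd t-(b-F_d)\dd K-\big(\psi(t,S-M)-\psi(t,D)\big)\dd t\\
&-\Big(\frac{(\alpha+\mu z)^2}{2\mu}+c(\beta)+\frac12u\beta^2-f_0(u)\Big)\dd t .
\end{align*}
The three subtracted terms are non--negative and $z\beta$ is bounded, so $\JA\le L_0$. Equality holds for $U=0$, $\alpha=-\mu z$ and $\beta=\hat\beta(u)$. These feedbacks are bounded and Lipschitz in $D$, so the reflected equation for $D$ has a strong solution. This defines an optimal response without padding.

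\medskip
\emph{The producer's loss.} Under this response, \eqref{eq:SY} holds with $Z=z(t,D)$, and $\Ec$ is a martingale. Let $\tilde\P$ have density $\Ec_T$. Since $\ell_t$ is bounded uniformly in $\pi$,
\begin{equation}\label{eq:upper}
\Vsb-\JP=\frac1p\log\tilde\E\Big[e^{p\int\ell_t\dd t}\Big]\le\tilde\E\int\big(\ell_t+C\ell_t^2\big)\dd t .
\end{equation}
The rescaled gap $H:=\pi D$ starts from zero and satisfies
\[
\dd H=-\pi^2\Big(\frac1{g+\eps}+O(\pi^{-1})\Big)\dd t-\pi\beta\,\dd\tilde W+\pi\,\dd K,\qquad H\,\dd K=0 ,
\]
for a $\tilde\P$--Brownian motion $\tilde W$. For small $a>0$, the process $\Theta:=e^{aH}-aH$ has no reflection term, and its drift is at most $\pi^2(C-\Theta/C)$. Hence $\tilde\E[e^{aH_t}]$ is bounded uniformly in $t$ and $\pi$. In particular, $\tilde\P(D_t>\pi^{-1/2})\le Ce^{-a\sqrt\pi}$.

On $\{D_t\le\pi^{-1/2}\}$ we have $\beta=\hat\beta(q(t,Z))$ for large $\pi$. Indeed, $u=q(t,Z)$ if $\chi(t)=1$, and $u\le q(t,Z)<1/\lambda$ otherwise. On this event, therefore,
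\begin{gather*}
\beta=\beta_*+O(\pi^{-1/2}),\qquad\ell_t=\bar\Lambda(t,Z)-\bar\Lambda(t,z_*)\le C(Z-z_*)^2\le C/\pi,\\
\pi(Z-z_*)=\chi g\,(H-\bar d)-\pi\iota+O(H\pi^{-1/2}).
\end{gather*}
Apply It\^o's formula to $H^2$ and $H^3$, take expectations, and divide by $\pi^2$. We find that the uniformly bounded functions
\[
t\mapsto\tilde\E[H_t]-\bar d(t)\qquad\text{and}\qquad t\mapsto\tilde\E[H_t^2]-2\bar d(t)\tilde\E[H_t]
\]
have integrals tending to zero over every interval. Hence $\tilde\E[(H_t-\bar d)^2]$ converges to $\bar d^2$ in the weak--$*$ topology of $L^\infty(0,T)$. Moreover, $\int\iota^2\dd t=O(\pi^{-9/4})$. A second--order expansion of $\bar\Lambda$ at $z_*(t)$, valid for all but one $t$, and dominated convergence in \eqref{eq:upper} now give
\[
\limsup_{\pi\to\infty}\pi^2(\Vsb-\JP)\le\frac12\int C_*\chi^2g^2\bar d^{\,2}\dd t=\frac18\int C_*\chi^2g^2(g+\eps)^2\beta_*^4\,\dd t .
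\]
As $\eps\to0$, we have $\chi\to\one_\Tc$ almost everywhere, and the right--hand side tends to the constant in \eqref{eq:liminf}. Letting $\eps$ tend to zero slowly enough as $\pi\to\infty$ proves both assertions of the theorem. \qed

\end{document}
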